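# On the Convergence of Credit Risk for Random-Walk Borrowers with Log-Concave Shock Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** The default hazards of current automobile loans from different risk bands have been observed to converge. We prove such convergence in a nonparametric class of models. The credit state is a random walk, and bands differ only in a bounded starting state. The probability of staying current is log-concave in the state but may change arbitrarily each month. Suppose the log-density of the shocks is locally Lipschitz and concave in each tail. If termination hazards stay away from one, the default and prepayment hazards of two bands differ by $O(n^{-1/2})$ at age $n$, the optimal worst-case rate. The bound holds uniformly, with no restriction on the hazards, exactly when the log-density has bounded second differences. For log-concave shocks, we also show that the Dembo–Kagan–Shepp maximal correlation bound keeps its exact constant when the walk is conditioned to stay in an arbitrary sequence of intervals.

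## 1 Introduction

A lender who inherits a seasoned pool of loans has two facts about each borrower: the grade assigned at origination, and the fact that the borrower is still paying. Experience suggests that the second gradually displaces the first. Lautier, Pozdnyakov and Yan (2022) measured this for securitized automobile loans. They found that the default hazards of current subprime and super-prime loans become statistically indistinguishable after about four years, and they named the effect *credit risk convergence*.

That study leaves the cause open. The loans remain underwater, so accumulated equity is not the explanation. The sample spans the COVID-19 shutdown, so the effect might be the residue of one crisis. The authors also ask whether it extends to other kinds of debt. Behind these points is a mathematical question. Must the survivors of two risk bands come to resemble each other, whatever the economy does?

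The difficulty is that survivors are selected. Independent shocks dilute the starting point of an ordinary random walk. Conditioning on survival makes the shocks dependent and changes their distribution, and it does so differently in each band. When the selection rule changes every month, there is also no limiting distribution for the two bands to approach.

We make two contributions. The first is a convergence theorem. Let the credit state be a one-dimensional random walk whose shock log-density is locally Lipschitz and concave in each tail. The body of the density may be skewed or multimodal. Let two bands start within a bounded distance of each other and face the same monthly probabilities of staying current, log-concave in the state and otherwise arbitrary. If termination hazards stay away from one, the two survivor distributions are within $O(n^{-1/2})$ in total variation at age $n$ (Section 3.1). Section 3.4 shows that the rate is optimal in the worst case and identifies when the restriction on hazards can be removed. For shock densities proportional to $\exp(-|z|^p)$, convergence is uniform over all such selection rules if and only if $1\le p\le2$.

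The second contribution is an exact inequality. Dembo, Kagan and Shepp (2001) showed that the maximal correlation between the $m$th and $n$th partial sums of an i.i.d. sequence is at most $\sqrt{m/n}$. We prove that, for log-concave shocks, this remains true after conditioning the path to pass through any sequence of intervals (Section 3.2). In the resulting threshold models, a credit grade based on a borrower's first $m$ months explains at most a fraction $m/(m+t)$ of the variance of any future outcome among loans still current $t$ months later.

The idea that hazards converge because a killed process forgets its starting point appears in Aalen and Gjessing (2001) and Steinsaltz and Evans (2004). They rely on quasi-stationarity of a time-homogeneous process. Threshold models of default go back to Black and Cox (1976). For moving thresholds, Denisov, Sakhanenko and Wachtel (2018) prove a conditional limit theorem for general steps and a single barrier, of order $o(\sqrt n)$ in the i.i.d. case.

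Closest to our first result are Champagnat and Villemonais (2018), Del Moral and Villemonais (2018) and Oçafrain (2020), who treat time-inhomogeneous killing. Their minorization conditions give forgetting that is uniform over all starting points, which fails in our class even when no loan terminates. Filter stability results for random-walk signals use informative observations (e.g., Gassiat, Landelle and Moulines, 2008). The contraction estimates of Whiteley (2021) and Khudiakova, Maas and Pedrotti (2024) use log-concave weights together with Gaussian transitions. To our knowledge, neither a forgetting rate that is uniform over log-concave weights for non-Gaussian steps nor the conditioned Dembo–Kagan–Shepp inequality has appeared before.

## 2 Model

### 2.1 Borrowers and Risk Bands

The credit state in month $k$ is
$$S_k=S_0+\xi_1+\dots+\xi_k,$$
where the shocks $\xi_k$ are i.i.d. with density $f$ and independent of $S_0$. A *risk band* $a$ is a distribution for $S_0$.

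Given the path of states, a loan that enters month $k$ current defaults in that month with probability $p^1_k(S_k)$ and prepays with probability $p^2_k(S_k)$. It stays current with probability $g_k(S_k)$, where $g_k=1-p^1_k-p^2_k$. We call the sequence of Borel functions $(p^1_k,p^2_k)$ the *environment*. It is common to all bands.

Let $X$ be the month of termination and $Z\in\{1,2\}$ its cause. The cause-specific hazards estimated by Lautier, Pozdnyakov and Yan (2022) are
$$\lambda^{0i}_a(n)=\Pr\nolimits_a(X=n,\ Z=i\mid X\ge n),\qquad i=1,2.$$
For two bands $a,a'$ with positive survival probabilities, define
$$\Delta_n=\sup_A\big|\Pr\nolimits_a(S_n\in A\mid X>n)-\Pr\nolimits_{a'}(S_n\in A\mid X>n)\big|.$$
The future of a current loan depends on its past only through $S_n$. Hence
$$|\lambda^{0i}_a(n+1)-\lambda^{0i}_{a'}(n+1)|\le\Delta_n,\qquad i=1,2.\tag{1}$$

### 2.2 Environments and Shocks

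An environment is *log-concave* if every $g_k$ is log-concave, with zero values allowed. No relation between different months is assumed. One example is default below one threshold and prepayment above another, either of which may be absent. Others are the probit, logit, complementary log-log and multinomial logit hazard models, linear in the state, with arbitrary monthly coefficients.

We use two conditions on the shocks.

**(T)** $f=e^{-U}$, where $U:\mathbb R\to\mathbb R$ is locally Lipschitz and, for some $\rho>0$, convex on $(-\infty,-\rho]$ and on $[\rho,\infty)$.

**(N)** $\sup_z\{U(z+1)-2U(z)+U(z-1)\}<\infty$.

Condition (T) asks for log-concave tails. Condition (N) says that, at unit scale, the log-density curves no more sharply than that of some normal law. The normal, logistic and Laplace densities satisfy both, as does every finite mixture of normals.

## 3 Credit Risk Convergence

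This section describes the results. Appendix A states them formally, and Appendices B–D contain the proofs.

### 3.1 Relevant Probabilistic Results

Suppose (T) holds, the environment is log-concave, and both bands start in a common interval of length $d$. Proposition 1 gives
$$\Delta_n\le\frac{K(1+d)}{\sqrt n}.\tag{2}$$
The constant $K$ depends only on $f$ and on a number $\Lambda$ such that both survival probabilities are at least $e^{-\Lambda n}$. If the all-cause hazards never exceed $1-e^{-\Lambda}$, one constant therefore serves at every age. Under (N), the constant depends on $f$ alone.

To prove (2), we draw one borrower from each band and condition on the monthly averages of their shocks. Their difference is then a walk with independent *symmetric* steps, whatever the shape of $f$. Log-concavity of $g_k$ makes joint survival more likely when the difference is small. Selection thus acts as a confining force, and we show that confinement cannot keep the walk from forgetting its sign. The main obstacle is that the symmetric steps need not be unimodal. A direct comparison would lose a constant factor every month, and Lemmas 1–3 avoid this loss.

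Passing to sums and differences is the duplicate-variable device of statistical mechanics (e.g., Lebowitz, 1974). Our use of reflection and a concave comparison function follows the spirit of Lindvall and Rogers (1986) and Eberle (2016).

### 3.2 An Exact Bound for Threshold Models

Now let $f$ be any log-concave density. Let $g_k=c_k\mathbf 1_{\mathcal I_k}$, where $\mathcal I_k$ is an interval and $c_k\in(0,1]$ allows for terminations unrelated to credit quality. Suppose all borrowers share a state $S_0$ at the start of their credit histories. Proposition 2 states that, among survivors through month $n$,
$$\operatorname{Corr}\{F(S_m),G(S_n)\}^2\le m/n\tag{3}$$
for $1\le m\le n$ and all nondegenerate square-integrable $F,G$. The constant cannot be lowered for any $f$.

To interpret (3), let loans be originated after month $m$, with bands assigned by any function of $S_1,\dots,S_m$. Consider the loans current at month $n=m+t$. Let $\alpha_a$ be the share of band $a$, let $\lambda_a$ be its default hazard for the next month, and put $\bar\lambda=\sum_a\alpha_a\lambda_a$. Then
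$$\sum_a\alpha_a(\lambda_a-\bar\lambda)^2\le\frac{m}{m+t}\,\bar\lambda(1-\bar\lambda).\tag{4}$$
The same inequality holds for prepayment hazards and for lifetime default probabilities. It involves neither $f$ nor the thresholds.

Inequality (3) does not follow from log-concavity of the path distribution alone. Take $f(z)=e^{-|z|}/2$, $g_1(s)=\min\{1,e^{\theta(s-b)}\}$, and no later terminations. As $b\to\infty$ and then $\theta\uparrow1$, the survivors' variance of $S_1$ diverges, so $\operatorname{Corr}(S_1,S_n)\to1$. The proof of (3) uses a property specific to thresholds: the conditional mean of a state moves by at most half of any change in an adjacent month's state (Lemma 5).

### 3.3 Impact of Economic Crises

Suppose a common macroeconomic factor, independent of the individual shocks and starting states, is added to every state. Conditional on its path, it only translates the functions $p^i_k$. The same is true of a common depreciation schedule. Under (T) and (N), bound (2) therefore holds with one constant for every macroeconomic path. Within this model, a crisis is not needed to produce convergence, and no sequence of crises can prevent it.

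### 3.4 Sensitivity to the Tails

Start the two bands at fixed points $x<x'$. Let $\Delta_n^*$ be the supremum of $|\lambda^{01}_a(n+1)-\lambda^{01}_{a'}(n+1)|$ over log-concave environments in which both hazards are defined.

Propositions 1 and 3 give a dichotomy under (T). If (N) holds, $\Delta^*_n$ has exact order $n^{-1/2}$. If (N) fails, $\Delta_n^*$ stays bounded away from zero, because severe selection can make the survivors' shocks almost deterministic.

Uniform convergence also fails for positive densities with a subexponential right tail, such as Student's $t$. There, survivors owe their survival to one large shock, and its timing retains information about the starting state.

## 4 Financial Implications

Suppose a second lender offers the same contract at age $n$ to current borrowers of both bands. The contract may change the later environment in any way, provided the change is the same for both. If its realized present value depends on the future of the loan and lies in an interval of length $V$, its expected values in the two bands differ by at most $V\Delta_n$.

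Under the assumptions of (2), a contract that breaks even on seasoned super-prime borrowers therefore has an expected loss of at most $KV(1+d)/\sqrt n$ on seasoned subprime borrowers. This supports the premise of the credit-based refinancing calculation in Lautier, Pozdnyakov and Yan (2022), which needs the whole remaining risk profile to converge.

The results also bear on how a convergence age should be defined. They give closeness of hazards, and exact equality can fail at arbitrarily late ages. A natural target is the age after which the hazards differ by at most a tolerance $\varepsilon$. Under (T) and (N), the worst case of this age has order $\varepsilon^{-2}$.

## 5 Conclusion

For random-walk borrowers with log-concave shock tails, credit risk convergence needs neither normality nor a stationary economy. Log-concave selection with hazards bounded away from one is enough. For log-concave shocks and threshold rules, the share of future risk that an origination grade can explain obeys an exact bound.

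Two limitations remain. The constant $K$ obtained from our proof is large, so (2) does not predict the particular months at which automobile loans were found to converge. We also assume that bands share an environment. If a higher interest rate itself causes default, a gap between bands may persist.

## Appendix A: Formal Statements

**Proposition 1** (Credit Risk Convergence). *Assume (T). Let the environment be log-concave, and let two bands be supported in a common interval of length $d$.*

*(i) For each $\Lambda>0$ there is a finite $K=K(f,\Lambda)$ such that (2) holds at every $n\ge1$ for which $\Pr_a(X>n)$ and $\Pr_{a'}(X>n)$ are at least $e^{-\Lambda n}$.*

*(ii) If (N) also holds, there is a finite $K=K(f)$ such that (2) holds whenever these two probabilities are positive.*

*Proof.* See Appendix B.

**Proposition 2** (Maximal Correlation Among Survivors). *Let $f$ be a log-concave density and $S_0$ a constant. Let $\mathcal I_1,\dots,\mathcal I_n$ be intervals such that $\{S_k\in\mathcal I_k,\ 1\le k\le n\}$ has positive probability, and let $Q$ be the conditional law given this event. For $1\le m\le n$ and all $F(S_m),G(S_n)\in L^2(Q)$,*
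$$\operatorname{Cov}_Q\{F(S_m),G(S_n)\}^2\le\frac mn\operatorname{Var}_QF(S_m)\operatorname{Var}_QG(S_n).$$
*Equality holds when every $\mathcal I_k=\mathbb R$ and $F,G$ are linear.*

*Proof.* See Appendix C.

**Proposition 3** (Sharpness). *Let $\Delta_n^*$ be as in Section 3.4.*

*(i) Under (T), $\liminf_n\sqrt n\,\Delta_n^*\ge(x'-x)/\sqrt{2\pi\operatorname{Var}\xi_1}$.*

*(ii) If (T) holds and (N) fails, then $\inf_{n\ge1}\Delta_n^*>0$.*

*(iii) If $f$ is positive and has a subexponential right tail, then $\inf_{n\ge2}\Delta_n^*>0$.*

*In particular, for $f(z)\propto\exp(-|z|^p)$ with $p>0$, we have $\Delta_n^*\to0$ if and only if $1\le p\le2$.*

*Proof.* See Appendix D.

## Appendix B: Proofs for Section 3.1

For $C\ge1$, call an even Borel function $h\ge0$ *$C$-unimodal* if $h(v)\le Ch(v')$ whenever $|v'|\le|v|$. Its *envelope*
$$H(w)=\inf_{|v|\le|w|}h(v)$$
is 1-unimodal and satisfies $H\le h\le CH$. The case $C=1$ of the first lemma is due to Wintner (1938). What matters here is that the constant does not grow.

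**Lemma 1.** *If a density $q$ and a bounded function $h$ are $C$-unimodal, so is $q*h$.*

*Proof.* The convolution is even. Fix $0\le w'\le w$. Pair each $v>(w+w')/2$ with $\bar v=w+w'-v$, and put
$$A=q(v-w)=q(\bar v-w'),\qquad A'=q(v-w')=q(\bar v-w).$$
Since $|v-w|\le|v-w'|$ and $|\bar v|\le v$, we have $A'\in[0,CA]$ and $h(v)\in[0,Ch(\bar v)]$. The inequality
$$Ah(v)+A'h(\bar v)\le C\{A'h(v)+Ah(\bar v)\}$$
is affine in each of $A'$ and $h(v)$ and holds at the four corners of this rectangle. It therefore holds throughout. Integrating over $v>(w+w')/2$ gives $q*h(w)\le C\,q*h(w')$. ∎

Fix $C,C_1\ge1$, and set
$$w_0=12C^2+1,\qquad\delta=\frac1{2C(C_1+1)}.$$
Call an even density $q$ *regular* if:

- **(R1)** $q$ is $C$-unimodal.
- **(R2)** There is a Borel set $E\subset[0,\infty)$ of measure at most 1 such that $q(v)\le q(v')$ whenever $|v'|\le v$ and $v\notin E$.
- **(R3)** $q(v)\le C_1q(v')$ whenever $|v|,|v'|\le3w_0$.

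Let $\varphi$ be bounded, nondecreasing, concave and continuously differentiable on $[0,\infty)$, with
$$\varphi(0)=0,\qquad C\varphi(6C)\le\varphi(w_0-1).\tag{5}$$
For $w\ge1$, put $B(w)=\varphi(w)-\varphi(w-1)-\varphi'(w)\ge0$. Note that
$$\varphi(w)-\delta B(w)\ge\varphi(w-1)\ge0.$$
For $w\ge0$ and $c\in(0,\infty]$, write $k^\pm(v)=q(v-w)\pm q(v+w)$ for $v>0$, and
$$P(w)=\int_{w-c}^{w+c}q=\int_0^ck^+,\qquad Y=\int_0^cq(v+w)\,dv,\qquad I=\int_0^c|k^-|\varphi.$$
If $q$ is $C$-unimodal, then
$$k^+(v)-|k^-(v)|=2\min\{q(v-w),q(v+w)\}\ge\frac2C\,q(v+w).\tag{6}$$

**Lemma 2.** *Let $0\le w'\le w$.*

*(a) If $q$ is 1-unimodal, then $I\le\varphi(w)P(w')$.*

*(b) If $q$ is regular and $w<w_0$, then $I\le(w_0+2C)\varphi'(0)P(w)$ and $P(w)\le(C_1+2)Y$.*

*(c) If $q$ is regular and $w\ge w_0$, then $I\le\{\varphi(w)-\delta B(w)\}P(w')+6C\varphi'(0)Y$.*

*Proof.* We may assume $P(w)>0$ and, by monotone convergence, $c<\infty$. Let $V$ have density $|k^-|/P(w)$ on $(0,c)$, with its remaining mass at 0. Then $I=P(w)\mathbf E\varphi(V)$.

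If $D$ has density $q$, symmetry gives
$$\int_0^cvk^-(v)\,dv=\mathbf E[w+D;\ |w+D|\le c]\le wP(w).$$
For 1-unimodal $q$ we have $k^-\ge0$, so $\mathbf EV\le w$. Lemma 1 gives $P(w)\le P(w')$, and Jensen's inequality proves (a).

For regular $q$, $k^-(v)$ can be negative only if $v+w\in E$. For such $v\le c$, (R1) gives $v|k^-(v)|\le vq(v+w)\le CY$. Hence
$$\mathbf EV\le w+2CY/P(w).\tag{7}$$
Since $Y\le P(w)$ and $\varphi(v)\le\varphi'(0)v$, the first claim of (b) follows. For the second, split $\int_0^cq(v-w)\,dv$ at $2w_0$. The part with $v\le2w_0$ is at most $C_1Y$ by (R3). The rest is at most $Y$, by the substitution $v=t+2w$. This proves (b).

For (c), suppose first that $c<6C$. Lemma 1 and (5) give
$$I\le\varphi(6C)P(w)\le C\varphi(6C)P(w')\le\varphi(w-1)P(w'),$$
which suffices. Now let $c\ge6C$.

*Step 1: $P(w)-P(w')\le4CY/c$.* Put $z=\max(w-c,w'+c)$ and $J=(z,w+c]$. The difference $P(w)-P(w')$ is the integral of $q$ over $J$ minus its integral over an interval of the same length inside $[-z,z]$. Let
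$$\mu_1=\inf_{|v|\le z}q(v),\qquad\mu_2=\inf_{|v|\le w+c/2}q(v).$$
Then $P(w)-P(w')\le\int_J(q-\mu_1)$. Moreover, $q\le\mu_1$ on $J\setminus E$, $q\le C\mu_1$ on $J$, and $Y\ge c\mu_2/2$.

If $\mu_1\le2\mu_2$, the integral is at most $C\mu_1\le4CY/c$. If $\mu_1>2\mu_2$, then $z<w+c/2$, and $q\le\mu_2<\mu_1/2$ on $[w+c/2,w+c]\setminus E$. In this case the integral is at most $C\mu_1-(c/2-1)\mu_1/2\le0$.

*Step 2: $\Pr(V\le w-1)\ge\delta$.* This is trivial if $c\le w-1$. Otherwise, by (6),
$$P(w)\Pr(V\le w-1)=\int_0^{w-1}k^++\int_{w-1}^c(k^+-|k^-|)\ge\frac1C\int_1^{w+c}q.$$
By (R3), $P(w)\le2\int_0^{w+c}q\le2(C_1+1)\int_1^{w+c}q$. The claim follows.

*Step 3.* Concavity gives, for $v\ge0$,
$$\varphi(v)\le\varphi(w)+\varphi'(w)(v-w)-B(w)\mathbf 1_{v\le w-1}.$$
By (7) and Step 2,
$$\mathbf E\varphi(V)\le\varphi(w)-\delta B(w)+2C\varphi'(0)Y/P(w).$$
We also have $\mathbf E\varphi(V)\le\varphi'(0)c$. Step 1 therefore gives
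$$I\le\min\{P(w),P(w')\}\,\mathbf E\varphi(V)+4C\varphi'(0)Y.$$
The last two displays prove (c). ∎

**Lemma 3.** *Let $R_k=r+D_1+\dots+D_k$, where the $D_k$ are independent with densities $q_k$. Suppose each of $q_1,\dots,q_n$ is 1-unimodal or regular, and at least $N\ge1$ of them are regular. Let $\gamma_k:\mathbb R\to[0,1]$ be 1-unimodal, and put $\Gamma=\prod_{k=1}^n\gamma_k(R_k)$. For every odd Borel function $G$ with $|G|\le1$,*
$$|\mathbf E[G(R_n)\Gamma]|\le K_0\,\frac{1+|r|}{\sqrt N}\,\mathbf E\Gamma,$$
*where $K_0$ depends only on $C$ and $C_1$.*

*Proof.* Set
$$\beta=\delta/6,\qquad L=C^2(C_1+2)\{1+4C(w_0+2C)\},$$
so that $L\ge\max(w_0,12C^3)$. Let $\psi(t)=1-(1-t)_+^2$. For $\ell\ge L$, define
$$\epsilon_\ell=L/\ell,\qquad A_\ell=C(2-\epsilon_\ell),\qquad\varphi_\ell(w)=A_\ell\,\psi(w/\ell).$$
Then $C\le A_\ell\le2C$ and $\varphi_\ell'(0)\le4C/\ell$. Since $t\le\psi(t)\le2t$ on $[0,1]$, each $\varphi_\ell$ satisfies (5).

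Say that a pair of bounded functions $(u,h)$ has *level* $\ell$ if $u$ is odd, $h$ is $C$-unimodal with envelope $H$, and
$$|u(w)|\le\epsilon_\ell h(w)+\varphi_\ell(w)H(w),\qquad w\ge0.\tag{8}$$
Define $(u_n,h_n)=(G,1)$, which has level $L$, and
$$(u_{k-1},h_{k-1})=\big(q_k*(\gamma_ku_k),\ q_k*(\gamma_kh_k)\big).$$
Then $u_0(r)=\mathbf E[G(R_n)\Gamma]$ and $h_0(r)=\mathbf E\Gamma$.

Multiplication by $\gamma_k$ preserves the level, because the envelope of $\gamma_kh$ is at least $\gamma_kH$. We show that convolution with a 1-unimodal density also preserves it, and that convolution with a regular density raises it from $\ell$ to $\ell'=\ell+\beta/\ell$.

Let $\tilde u=q*u$ and $\tilde h=q*h$. By Lemma 1, $\tilde h$ is $C$-unimodal; let $\tilde H$ be its envelope. For $w\ge0$,
$$\tilde u(w)=\int_0^\infty k^-u,\qquad\tilde h(w)=\int_0^\infty k^+h.$$
There is a finite measure $\omega$ on $(0,\infty]$ with $H=\int\mathbf 1_{[-c,c]}\,\omega(dc)$ almost everywhere. Use Lemma 2 with $\varphi=\varphi_\ell$, and put $y=\int Y\,d\omega$. By (6), (8) and $h\ge H$,
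$$|\tilde u(w)|\le\epsilon_\ell\tilde h(w)-\frac{2\epsilon_\ell}Cy+\int I\,d\omega.\tag{9}$$
For every $w'\ge0$ we also have
$$\tilde h(w')/C\le\int P(w')\,d\omega=q*H(w')\le\tilde h(w').$$

*Case 1: $q$ is 1-unimodal.* Integrate Lemma 2(a) and take the infimum over $w'\in[0,w]$. This gives $\int I\,d\omega\le\varphi_\ell(w)\tilde H(w)$, so the level is preserved.

*Case 2: $q$ is regular and $w<w_0$.* By (9), Lemma 2(b) and the choice of $L$,
$$|\tilde u(w)|\le\Big[\epsilon_\ell-\frac1\ell\Big\{\frac{2L}{C^2(C_1+2)}-4C(w_0+2C)\Big\}\Big]\tilde h(w)\le\Big(\epsilon_\ell-\frac1\ell\Big)\tilde h(w).$$
Since $\epsilon_\ell-\epsilon_{\ell'}\le\beta/\ell^2\le1/\ell$, (8) holds at level $\ell'$ for this $w$.

*Case 3: $q$ is regular and $w\ge w_0$.* Integrate Lemma 2(c), take the infimum over $w'\in[0,w]$, and insert the result in (9). The total coefficient of $y$ is nonpositive, because
$$6C\varphi_\ell'(0)\le24C^2/\ell\le2\epsilon_\ell/C.$$
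Using $\tilde h\le C\tilde H$, we obtain
$$|\tilde u(w)|\le\epsilon_{\ell'}\tilde h(w)+\{\varphi_\ell(w)-\delta B(w)+C(\epsilon_\ell-\epsilon_{\ell'})\}\tilde H(w).$$
It remains to bound the expression in braces by $\varphi_{\ell'}(w)$. If $w\ge\ell'$, then $\varphi_{\ell'}(w)-\varphi_\ell(w)=C(\epsilon_\ell-\epsilon_{\ell'})$, and the bound holds.

If $w<\ell'$, then $w-1/2\le\ell$. Since $\varphi_\ell''=-2A_\ell/\ell^2$ on $(0,\ell)$,
$$B(w)\ge\int_{w-1}^{w-1/2}\{\varphi_\ell'(s)-\varphi_\ell'(w-1/2)\}\,ds=\frac{A_\ell}{4\ell^2}.$$
Also, $t\psi'(t)\le1/2$ and $A_{\ell'}\ge A_\ell\ge C$. Therefore
$$\varphi_\ell(w)-\varphi_{\ell'}(w)+C(\epsilon_\ell-\epsilon_{\ell'})\le\frac{A_\ell}2\log\frac{\ell'}\ell+\frac{C\beta}{\ell^2}\le\frac{3A_\ell\beta}{2\ell^2}\le\delta B(w),$$
as required.

Each regular step increases $\ell^2$ by at least $2\beta$. Hence $(u_0,h_0)$ has a level $\ell\ge\sqrt{2\beta N}$, and (8) gives $|u_0(r)|\le(L+4C|r|)h_0(r)/\ell$. ∎

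Let $\xi,\xi'$ be independent with density $f$. Given $(\xi+\xi')/2=\eta$, the half-difference $D=(\xi-\xi')/2$ has an even density proportional to $f(\eta+v)f(\eta-v)$.

**Lemma 4.** *Assume (T) and fix $\eta_0>0$. There are constants $M,C,C_1$, depending only on $f$ and $\eta_0$, such that the conditional density of $D/M$ is regular for $|\eta|\le\eta_0$, and is regular or 1-unimodal for every $\eta$. Under (N), they can be chosen so that it is regular for every $\eta$.*

*Proof.* Since $f$ is integrable, we can enlarge $\rho$ so that, for some $s>0$, $U'\ge s$ on $(\rho,\infty)$ and $U'\le-s$ on $(-\infty,-\rho)$. Let $\kappa$ be a Lipschitz constant for $U$ on $[-\rho,\rho]$. By reflection, it suffices to treat $\eta\ge0$.

Put $W(v)=U(\eta+v)+U(\eta-v)$. For almost every $v\ge0$,
$$W'(v)\ge\begin{cases}0,&v<\eta-\rho,\\-2\kappa,&|v-\eta|\le\rho,\\2s,&v>\eta+\rho.\end{cases}$$
Thus $W(v)\ge W(v')-4\kappa\rho$ for $0\le v'\le v$. Moreover, $W(v)\ge W(v')$ for all such $v'$ unless $v\in[\eta-\rho,\ \eta+\rho+2\kappa\rho/s]$. This gives (R1) and (R2) with $C=e^{4\kappa\rho}$ and $M=2\rho+2\kappa\rho/s$.

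Condition (R3) asks for a bound on the oscillation of $W$ over $[0,3w_0M]$. Such a bound holds uniformly for $\eta$ in any bounded set. It holds for all $\eta\ge0$ if $U'$ is bounded on $(\rho,\infty)$. Otherwise $U'(z)\to\infty$ as $z\to\infty$. Then $W'\ge0$ on $(0,\infty)$ for all large $\eta$, and the density is 1-unimodal.

Finally, assume (N) and take an integer $j\ge3w_0M$. For $\eta\ge\rho+j$, the function $W$ is nondecreasing on $[0,j]$, and
$$W(j)-W(0)=\sum_{|i|<j}(j-|i|)\{U(\eta+i+1)-2U(\eta+i)+U(\eta+i-1)\}.$$
This is bounded uniformly in $\eta$, which gives (R3). ∎

*Proof of Proposition 1.* Let $S$ and $S'$ be independent walks from the two bands, and put $\Gamma=\prod_{k=1}^ng_k(S_k)g_k(S_k')$. Then $\mathbf E\Gamma=\Pr_a(X>n)\Pr_{a'}(X>n)$, and
$$\Delta_n=\sup_A\frac{|\mathbf E[\{\mathbf 1_A(S_n)-\mathbf 1_A(S_n')\}\Gamma]|}{\mathbf E\Gamma}.\tag{10}$$
Condition on $S_0$, $S_0'$ and all $\eta_k=(\xi_k+\xi_k')/2$. This fixes the midpoints $\bar S_k=(S_k+S_k')/2$. The process $R_k=(S_k-S_k')/(2M)$ has conditionally independent steps with the densities of Lemma 4, and $|R_0|\le d/(2M)$.

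The function
$$\gamma_k(w)=g_k(\bar S_k+Mw)\,g_k(\bar S_k-Mw)$$
is even and log-concave, hence 1-unimodal. The function
$$G(w)=\mathbf 1_A(\bar S_n+Mw)-\mathbf 1_A(\bar S_n-Mw)$$
is odd. Lemma 3 therefore applies conditionally. Under (N) we may take $N=n$, and averaging in (10) proves (ii).

For (i), choose $\eta_0$ so that $\varrho=\Pr(|\eta_1|>\eta_0)$ satisfies $2\sqrt\varrho\le e^{-2\Lambda-1}$. The event that $|\eta_k|>\eta_0$ for more than $n/2$ indices $k\le n$ has probability at most
$$2^n\varrho^{n/2}\le e^{-n}\mathbf E\Gamma.$$
Outside this event, at least $n/2$ steps are regular. Hence
$$\Delta_n\le K_0\Big(1+\frac d{2M}\Big)\sqrt{\frac2n}+e^{-n},$$
which proves (i). ∎

## Appendix C: Proofs for Section 3.2

**Lemma 5.** *Let $f=e^{-U}$ with $U$ smooth and convex, and let $\mathcal I$ be a nondegenerate compact interval. Let $\mu(w,u)$ be the mean of the density in $s$ proportional to $f(s-w)f(u-s)\mathbf 1_{\mathcal I}(s)$. Both partial derivatives of $\mu$ lie in $[0,1/2]$.*

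*Proof.* Let $S$ have this density. Put $\eta=(u-w)/2$ and $D=S-(u+w)/2$. Then $D$ has a density $q\propto e^{-W}$ on an interval $[v_0,v_1]$, where $W(v)=U(\eta+v)+U(\eta-v)$ is even and convex.

Each partial derivative equals $\operatorname{Cov}\{D,\chi(D)\}$, with $\chi(v)=U'(\eta+v)$ for $w$ and $\chi(v)=-U'(\eta-v)$ for $u$. In both cases $\chi$ is nondecreasing and
$$\chi(v)-\chi(-v)=W'(v).$$
In particular, the covariance is nonnegative. Replacing $D$ by $-D$ and $\chi(v)$ by $-\chi(-v)$ preserves these properties and the covariance. We may thus assume $v_1\ge|v_0|$.

Write
$$\chi(v)=W'(v)\mathbf 1_{v>0}+\chi(-|v|).$$
Since $W$ is even, $\mathbf E[D\mid|D|]=|D|\mathbf 1_{|D|>-v_0}$. This is nondecreasing in $|D|$, while $\chi(-|D|)$ is nonincreasing in $|D|$. Hence $\operatorname{Cov}\{D,\chi(-|D|)\}\le0$.

Let $z=\max(v_0,0)$, $\bar D=\mathbf ED$ and $p=\Pr(D>0)$. Integration by parts, with $v_1\ge\bar D$, gives
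$$\operatorname{Cov}\{D,\chi(D)\}\le-\int_z^{v_1}(v-\bar D)q'(v)\,dv\le p-(\bar D-z)q(z).$$
The density is largest at $z$, so $\Phi(v)=\int_z^vq$ satisfies $\Phi(v)\le(v-z)q(z)$ for $v\in[z,v_1]$. For either sign of $v_0$,
$$\Phi(|v_0|)=1-p,\qquad\Phi(v_1)=p,\qquad\bar D-z=\int_{|v_0|}^{v_1}(v-z)q(v)\,dv.$$
Therefore
$$(\bar D-z)q(z)\ge\int_{|v_0|}^{v_1}\Phi\,q=\frac{p^2-(1-p)^2}2=p-\frac12,$$
and the covariance is at most $1/2$. ∎

*Proof of Proposition 2.* It suffices to treat bounded $F$ and $G$. Convolve $f$ with a centered normal density of small variance, and intersect each $\mathcal I_k$ with a large compact interval. The resulting conditional laws converge to $Q$ in total variation. We may therefore assume that $f$ is smooth, positive and log-concave, and that each $\mathcal I_k$ is compact and nondegenerate.

Under $Q$, the sequence $(S_k)$ is a Markov chain. We use the following consequence of the quantile coupling. If a Markov kernel $\mathcal K$ is stochastically increasing and has mean function $\zeta$, then
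$$|\mathcal KF(u')-\mathcal KF(u)|\le\operatorname{Lip}(F)\{\zeta(u')-\zeta(u)\},\qquad u<u'.\tag{11}$$

*Backward kernels.* Let $\mathcal B_kF(u)=\mathbf E_Q[F(S_k)\mid S_{k+1}=u]$, with mean function $\zeta_k$. Up to normalization, the conditional law of $S_k$ depends on $u$ only through the factor $f(u-s)$. Log-concavity gives this family a monotone likelihood ratio, so $\mathcal B_k$ is stochastically increasing (cf. Efron, 1965).

We claim that $\operatorname{Lip}(\zeta_k)\le k/(k+1)$. This holds for $k=0$, because $S_0$ is constant. Assume it holds for $k-1$. Let $\mu$ be the function of Lemma 5 for $\mathcal I_k$, and put $\Psi_u=\mathcal B_{k-1}[\mu(\cdot,u)]$. Since
$$\mu(w,u)=\mathbf E_Q[S_k\mid S_{k-1}=w,\ S_{k+1}=u],$$
we have $\zeta_k(u)=\mathcal B_k\Psi_u(u)$. Lemma 5 and (11) give
$$\operatorname{Lip}(\Psi_u)\le\frac{k-1}{2k},\qquad|\Psi_{u'}-\Psi_u|\le\frac{|u'-u|}2.$$
Applying (11) again, for $u<u'$,
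$$\zeta_k(u')-\zeta_k(u)\le\frac{u'-u}2+\frac{k-1}{2k}\{\zeta_k(u')-\zeta_k(u)\}.$$
Rearranging proves the claim. Composing the kernels yields
$$\operatorname{Lip}\big(\mathbf E_Q[F(S_m)\mid S_n=\cdot\,]\big)\le\operatorname{Lip}(F)\prod_{k=m}^{n-1}\frac k{k+1}=\frac mn\operatorname{Lip}(F).\tag{12}$$

*Forward kernels.* Given $S_k=s$, the state $S_{k+1}$ has density proportional to $f(u-s)h(u)$. Here $h(u)$ is $\mathbf 1_{\mathcal I_{k+1}}(u)$ times the probability of meeting the later constraints from $u$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $h$ is log-concave.

By likelihood ratios, $S_{k+1}$ is stochastically increasing in $s$. The increment $S_{k+1}-s$ has density proportional to $f(z)h(s+z)$ and is stochastically decreasing in $s$. The mean function is therefore 1-Lipschitz. By (11), forward kernels do not increase Lipschitz constants.

*Conclusion.* We pass from Lipschitz contraction to a spectral bound in the standard way (e.g., Ollivier, 2009). The operator
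$$\mathcal TF(S_m)=\mathbf E_Q\big[\mathbf E_Q\{F(S_m)\mid S_n\}\mid S_m\big]$$
is self-adjoint and positive semidefinite on $L^2$ of the law of $S_m$. If $F$ is Lipschitz with mean zero, then (12) and the forward bound give
$$\|\mathcal T^jF\|_2\le|\mathcal I_m|\operatorname{Lip}(F)(m/n)^j\quad\text{for all }j.$$
The spectral measure of $F$ is thus supported in $[0,m/n]$, and
$$\operatorname{Var}_Q\mathbf E_Q[F(S_m)\mid S_n]=\langle\mathcal TF,F\rangle\le\frac mn\|F\|_2^2.$$
Lipschitz functions are dense, so this holds for every centered $F$. The Cauchy–Schwarz inequality completes the proof. The equality case is immediate. ∎

To obtain (4), let $O$ be any square-integrable future outcome of a loan current at month $n$, and put $G(S_n)=\mathbf E[O\mid S_n]$. The constants $c_k$ cancel in the conditional law. By the Markov property and Proposition 2,
$$\operatorname{Var}_Q\mathbf E_Q[O\mid\text{band}]\le\operatorname{Var}_Q\mathbf E_Q[G(S_n)\mid S_m]\le\frac mn\operatorname{Var}_QG(S_n)\le\frac mn\operatorname{Var}_QO.$$
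Taking $O$ to be the indicator of default in month $n+1$ gives (4).

## Appendix D: Proofs for Section 3.4

*Proof of Proposition 3.* In each construction there is no prepayment in month $n+1$. The causes of earlier terminations are immaterial.

(i) Allow no terminations through month $n$, and let default occur when $S_{n+1}<x'+(n+1)\mathbf E\xi_1$. The hazards differ by
$$\Pr\Big(0\le\sum_{k=1}^{n+1}(\xi_k-\mathbf E\xi_k)<x'-x\Big).$$
Under (T), $f$ is bounded and has finite variance. The local central limit theorem gives the claim.

(ii) The second differences of $U$ are unbounded in at least one tail. We treat the right tail; for the left, the tilt below is reflected. In the tail, $U'(z+1)-U'(z-1)$ dominates the second difference at $z$. Hence, for any $\varepsilon,T>0$, there is a large $z$ with
$$U'(z+\varepsilon)-U'(z)\ge2T,\qquad U'\le U'(z)\ \text{ a.e. on }(-\infty,z].$$
Put $\theta=U'(z)+T$ and $f_\theta(s)\propto e^{\theta s}f(s)$. The logarithmic derivative of $f_\theta$ is at least $T$ to the left of $z$ and at most $-T$ to the right of $z+\varepsilon$. So $f_\theta$ gives mass at most $e^{-T\varepsilon}$ to the complement of $[z-\varepsilon,z+2\varepsilon]$.

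Take $g_k=1$ for $k<n$ and $g_n(s)=\min\{1,e^{\theta(s-b)}\}$. Let default occur in month $n+1$ when $S_{n+1}<nz$. As $b\to\infty$, the survivors' first $n$ shocks converge in total variation to i.i.d. draws from $f_\theta$. Now let $T\to\infty$ and then $\varepsilon\to0$. The two hazards tend to $\Pr(x+\xi_1<0)$ and $\Pr(x'+\xi_1<0)$. Therefore
$$\Delta_n^*\ge\Pr(-x'\le\xi_1<-x)>0\quad\text{for every }n.$$

(iii) Write $\bar F(v)=\Pr(\xi_1>v)$. Subexponentiality means that, as $v\to\infty$, $\bar F(v+t)\sim\bar F(v)$ for each $t$ and $\Pr(\xi_1+\xi_2>v)\sim2\bar F(v)$. Choose $v'>v$ with $\bar F(v')=\bar F(v)/2$. Take
$$g_1=\mathbf 1_{[0,v']},\qquad g_2=\mathbf 1_{(v,\infty)},\qquad g_k=1\quad(3\le k\le n),$$
and let default occur in month $n+1$ when $S_{n+1}\le v'$.

Fix $n$, start at $x$, and let $v\to\infty$. Conditional on $\xi_i>v$, both $\xi_i-v$ and $|\xi_i-v'|$ tend to infinity in probability. The event $\xi_i\le v'$ has conditional probability $1/2$, and the other shocks keep their laws. Together with the second defining property, this shows that $\{S_2>v\}$ is the disjoint union of $\{\xi_1>v\}$ and $\{\xi_2>v\}$, up to events of probability $o(\bar F(v))$.

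- Given $\xi_1>v$, the loan survives month $n$ with limiting probability $1/2$. It then defaults with limiting probability 1.
- Given $\xi_2>v$, it survives with limiting probability $p_x=\Pr(x+\xi_1\ge0)$. It then defaults with limiting probability $1/2$.

The hazard therefore tends to $(1+p_x)/(1+2p_x)$. This does not depend on $n$, and it is strictly decreasing in $x$ because $f>0$. This proves (iii).

Finally, let $f(z)\propto\exp(-|z|^p)$. For $1\le p\le2$, both (T) and (N) hold, so (1) and Proposition 1(ii) apply. For $p>2$, (T) holds and (N) fails. For $0<p<1$, the tail is of Weibull type and is subexponential (see Foss, Korshunov and Zachary, 2013, Chapter 3). ∎
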